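# Exact fill-in and stable deflation for companion matrices in CMV form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the shifted QR iteration, the unitary part of a companion matrix in CMV-like form acquires a fill-in of rank at most one. We compute this rank exactly at every step, for generic shifts, as a case of a formula for matrices whose coordinate subspaces are Krylov spaces. We then remove the fill-in, in floating point arithmetic, by reordering the monomials and performing one step per zero. The data reduce to $n$ rotations and one vector. Let $\varepsilon$ be the unit roundoff, and let $n^4\varepsilon$ be below an absolute constant. For every polynomial $p$ of degree $n$ and arbitrary shifts in any order, the discarded entries give the distance from $p$ to the polynomials vanishing at the shifts, within $O(n^4\varepsilon)\|p\|$. Thus deflation is backward stable whenever these entries are small, and accurate shifts always make them small. The search for the shifts is not analyzed.

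## 1. Introduction

This paper deals with two questions about fast QR methods for polynomial rootfinding. The first is how much fill-in the iteration creates. The second is how much of it a numerically stable method has to carry.

Bini, Daddi and Gemignani [8] showed that the QR iterates of a companion matrix are rank structured. Bevilacqua, Del Corso and Gemignani [6] simplified the structure by starting from a CMV-like form [9, 12]. With $A_s=U_s-\mathbf z_s\mathbf w_s^H$ and $U_s$ unitary, their main theorem [6, Theorem 3.3] states that

$$\operatorname{rank}U_s(1:2j,\;2j+3:n)\le 1. \tag{1.1}$$

For invertible $A_0$, this represents $A_s$ by a band and four vectors. The representation involves division by both extreme coefficients of the polynomial, and its robustness is left open in [6].

Aurentz, Mach, Robol, Vandebril and Watkins [1, 2] later proved normwise backward stability for a Hessenberg method that stores three sequences of rotations and uses $3n$ turnovers per step. Higher rank corrections are treated in [3, 7]. Upper bounds on off-diagonal ranks for wider classes of matrices appear in [4, 5, 13].

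Our first result, Theorem 3.2, replaces such bounds by the exact rank after $s$ steps with generic shifts, for each $s$. It shows that with the ordering of [6] one step typically attains (1.1) at every block. With another ordering, the fill-in stays in the last $2s$ rows.

This suggests performing one step per zero, with an accurate shift. The rank in (1.1) then drops to zero. The idea of restarting a structured QR iteration so that the perturbation cannot spread is due to Calvetti, Kim and Reichel [10], in Hessenberg form. The obstacle is rounding. In general a step with an exact shift may fail to deflate [16, 17]. Deflation in the monomial basis [18] is also delicate, since the factors of $p$ may be exponentially larger than $p$.

Our main result, Theorem 4.4, shows that this obstacle does not arise for companion matrices. The method stores $n$ rotations and one vector, uses at most $n-1$ turnovers per step, and never divides by a coefficient. Its backward error is of the same normwise type as in [2], and only $n$ steps contribute to it. The estimate is also two-sided: if a list of shifts has small backward error, then the shifts deflate successfully in every order. To our knowledge, no such guarantee was available for a companion QR method. As in [1, 2, 6], the convergence of a shift strategy is not proved.

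Section 2 introduces the representation, and Section 3 determines the fill-in. Section 4 gives the algorithm and its error analysis. Section 5 contains the conclusions.

## 2. Preliminaries

Let $\mathcal P_k$ be the space of polynomials in $t$ of degree less than $k$, with the Euclidean norm of the coefficients. Let $p=\sum_{i=0}^np_it^i$. A *core* is a matrix

$$G(\gamma,\sigma)=\begin{bmatrix}\gamma&-\bar\sigma\\ \sigma&\bar\gamma\end{bmatrix},\qquad |\gamma|^2+|\sigma|^2=1,$$

and $\sigma$ is its *sine*. A core at position $j$ is embedded in an identity matrix at the indices $j,j+1$.

A *state* of order $N$ consists of cores $G_1,\dots,G_N$ at positions $1,\dots,N$, and a vector $\mathbf v\in\mathbb C^{N+1}$. It defines the $(N+1)\times N$ tridiagonal matrices

$$X=\Big(\prod_{N-j\text{ odd}}G_j\Big)\begin{bmatrix}I_N\\0\end{bmatrix},\qquad Y=\Big(\prod_{N-j\text{ even}}G_j\Big)\begin{bmatrix}I_N\\0\end{bmatrix}.$$

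The *owner* of $G_j$ is the one of $X,Y$ in which it occurs. The pencil $Y-tX$ is a rectangular version of the Schur parameter pencil of [9].

The *initial state* of $p$ has order $n$, and all its cores are $G(0,1)$. Its vector holds the coordinates of $p$ in the basis

$$\varphi_{n+1-2i}=(-1)^it^{n-i},\qquad \varphi_{n-2i}=(-1)^{n+1+i}t^i,\qquad i=0,1,\dots$$

The row $\varphi=(\varphi_1,\dots,\varphi_{n+1})$ satisfies $\varphi\,(Y-tX)=0$. Read backwards, the entries of $\varphi X$ are $t^{n-1},1,t^{n-2},t,\dots$ up to sign. Hence signed permutations of rows and columns turn $(X,Y)$ into

$$X_0=\begin{bmatrix}I_n\\0\end{bmatrix},\qquad Y_0=\begin{bmatrix}0\\I_n\end{bmatrix},$$

and turn $\mathbf v$ into the coefficient vector of $p$.

For any state, let $M$ and $L$ be the $N\times N$ products of those cores among $G_1,\dots,G_{N-1}$ that are owned by $X$ and $Y$, respectively. Then $X=\left[\begin{smallmatrix}M\\0\end{smallmatrix}\right]$. If $v_{N+1}\ne0$ and $G_N=G(\gamma_N,\sigma_N)$, we associate with the state the matrix

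$$A=U-\mathbf z\,\mathbf e_N^T,\qquad U=M^HL,\qquad \mathbf z=M^H\Big((1-\gamma_N)\mathbf e_N+\frac{\sigma_N}{v_{N+1}}\mathbf v(1:N)\Big). \tag{2.1}$$

The matrix $U$ is unitary and five-diagonal, of CMV-like shape. A direct computation gives

$$Y=XA+\frac{\sigma_N}{v_{N+1}}\,\mathbf v\,\mathbf e_N^T. \tag{2.2}$$

For the initial state with $p_n\neq0$, (2.2) says that $A$ represents multiplication by $t$ modulo $p$ in the basis $\varphi X$. So $A$ is a companion matrix up to a signed permutation. Its coefficients are in the last column, whereas in [6] they are in the first row.

The error analysis rests on the quantity

$$\tau(X,Y)=\min\{\|(\beta Y-\alpha X)\boldsymbol\xi\| : |\alpha|^2+|\beta|^2=1,\ \|\boldsymbol\xi\|=1\}.$$

It is invariant under unitary equivalence. It does not decrease when columns or zero rows are deleted. Under perturbations it changes by at most $\|\delta X\|+\|\delta Y\|$.

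**Lemma 2.1.** *We have $\tau(X_0,Y_0)\ge1/(\sqrt2\,n)$. Moreover, if the first $j$ columns of two $(N+1)\times N$ matrices $X,Y$ are upper Hessenberg, then*

$$|x_{j+1,j}|^2+|y_{j+1,j}|^2\ge\tau(X,Y)^2.$$

*Proof.* If $|\alpha|\ge|\beta|$, the first $n$ rows of $\beta Y_0-\alpha X_0$ form a bidiagonal matrix whose inverse has norm at most $n/|\alpha|\le\sqrt2\,n$. Otherwise use the last $n$ rows.

For the second claim, the leading $j\times j$ block of $\beta Y-\alpha X$ is singular for some unit pair $(\alpha,\beta)$. Pad a unit null vector of this block with zeros to obtain $\boldsymbol\xi$. Then $(\beta Y-\alpha X)\boldsymbol\xi=(\beta y_{j+1,j}-\alpha x_{j+1,j})\xi_j\mathbf e_{j+1}$, and the claim follows. ∎

## 3. Structural Properties under the QR iteration

Consider the iteration

$$A_0=A,\qquad A_{i-1}-\lambda_iI=Q_iR_i,\qquad A_i=Q_i^HA_{i-1}Q_i.$$

In this section the shifts are not eigenvalues of $A$. *Generic* means outside a proper algebraic subset of $\mathbb C^s$. Put

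$$V_s=Q_1\cdots Q_s,\quad q=\prod_{i=1}^s(t-\lambda_i),\quad \mathcal S_j=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_j),\quad \mathcal K_j(\mathbf y)=\{f(A)\mathbf y:f\in\mathcal P_j\}.$$

Since $q(A)=V_sR_s\cdots R_1$, we have $V_s\mathcal S_j=q(A)\mathcal S_j$.

Fix $1\le j\le k<n$. We assume that, for some vector $\mathbf y$ and some polynomial $\pi$ of degree at most $k-j$,

$$\mathcal S_k=\mathcal K_k(\mathbf y),\qquad \mathcal S_j=\mathcal K_j(\mathbf x),\qquad \mathbf x=\pi(A)\mathbf y. \tag{3.1}$$

This holds in the following cases.

- For an unreduced Hessenberg matrix, it holds with $\pi=1$.
- For the matrix (2.1) of the initial state, it holds with $k=j+2$ and $\pi=t$. Indeed, $\mathcal S_j$ is spanned by consecutive monomials, and $\mathcal S_{j+2}$ adds one at each end.
- For the matrix of [6] with $p_0\ne0$, it holds with $k=j+2$ and $\pi=t$. That matrix is the companion matrix with coefficients in the first row, written in the basis $\mathbf e_1,\mathbf e_2,\mathbf e_n,\mathbf e_3,\mathbf e_{n-1},\dots$, so that $\mathcal S_j=\mathcal K_j(A^{-\lfloor(j-1)/2\rfloor}\mathbf e_1)$.

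We need an interpolation lemma. Its proof is close in spirit to the theory of generic sections of rank two vector bundles [19].

**Lemma 3.1.** *Let $W$ be a finite-dimensional space of pairs $(f,g)$ of polynomials. For $r\in\mathbb C(t)$, let $W_r$ be the subspace where $g=rf$, and let $W_\infty$ be the subspace where $f=0$. Let $W[q]$ be the subspace where $q$ divides both entries. Then*

$$\dim W[q]\ge h:=\max\Big\{0,\ \dim W-2s,\ \max_{r\in\mathbb C(t)\cup\{\infty\}}\dim W_r-s\Big\},$$

*with equality for generic $\lambda_1,\dots,\lambda_s$.*

*Proof.* Divisibility by $q$ imposes at most $2s$ linear conditions on $W$. It imposes at most $s$ on $W_r$, whose elements are polynomial multiples of one coprime pair. This gives the inequality.

For $\boldsymbol\lambda\in\mathbb C^i$, let $Z(\boldsymbol\lambda)\subseteq W$ consist of the pairs vanishing at all coordinates of $\boldsymbol\lambda$. Its dimension takes its minimum $w_i$ on a nonempty Zariski open set $\Omega_i$. For $s$ distinct points, $Z(\boldsymbol\lambda)=W[q]$. So it suffices to show that $w_s\le h$. This is clear if $w_s=0$, or if $w_{i+1}\le w_i-2$ for all $i<s$.

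Suppose then that $w_s>0$ and $w_{i+1}\ge w_i-1$ for some $i<s$. For $\boldsymbol\lambda\in\Omega_i$, evaluation at any further point has rank at most one on $Z(\boldsymbol\lambda)$. Any two pairs in $Z(\boldsymbol\lambda)$ therefore have identically zero determinant. Hence $Z(\boldsymbol\lambda)\subseteq W_{r(\boldsymbol\lambda)}$ for a unique $r(\boldsymbol\lambda)$.

If two points of $\Omega_i$ differ in one coordinate, their spaces intersect in dimension at least $w_{i+1}\geq w_s>0$. So they have the same $r$. Any two points of $\Omega_i$ can be joined inside $\Omega_i$ to a common generic point by changing one coordinate at a time. Thus $r(\boldsymbol\lambda)=r$ is constant on $\Omega_i$.

For generic $\boldsymbol\lambda\in\mathbb C^s$ we now have $Z(\boldsymbol\lambda)\subseteq W_r$. Each generic point lowers the dimension of a nonzero subspace of $W_r$ by one. Therefore $w_s=\max\{0,\dim W_r-s\}\le h$. ∎

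**Theorem 3.2.** *Assume (3.1). Let $B$ be any $n\times n$ matrix, and put $B_s=V_s^HBV_s$. Define*

$$\rho_s'=\dim\big(B^H\mathcal K_{j+s}(\mathbf x)+\mathcal K_{k+s}(\mathbf y)\big)-k,$$

$$\rho_s''=\min\Big\{d+\dim\big(B^H\pi(A)f_0(A)-g_0(A)\big)\mathcal K_{j+s-d}(\mathbf y)\Big\}.$$

*The minimum is over $0\le d<j$ and polynomials $f_0\ne0$, $g_0$ with $\deg f_0\le d$ and $\deg g_0\le d+k-j$. Then, for every $s\ge0$,*

$$\operatorname{rank}B_s(1:j,\;k+1:n)\le\rho_s:=\min\{j,\rho_s',\rho_s''\},$$

*with equality for generic shifts.*

*Proof.* Let

$$W=\{(f,g)\in\mathcal P_{j+s}\times\mathcal P_{k+s}:\ B^Hf(A)\mathbf x=g(A)\mathbf y\}.$$

The kernel of the adjoint of the block is isomorphic to $\{\mathbf c\in q(A)\mathcal S_j: B^H\mathbf c\in q(A)\mathcal S_k\}$. By (3.1) and the invertibility of $q(A)$, this space is isomorphic to $W[q]$. Hence the block has rank $j-\dim W[q]$.

We evaluate the terms in Lemma 3.1. The rank–nullity theorem gives $\dim W-2s=j-\rho_s'$. Since $\dim\mathcal K_k(\mathbf y)=k$, we have $\dim W_\infty\le s$, so $W_\infty$ does not contribute.

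Given $d,f_0,g_0$, put $E=B^H\pi(A)f_0(A)-g_0(A)$. The pairs $(f_0u,g_0u)$ with $u\in\mathcal P_{j+s-d}$ and $Eu(A)\mathbf y=0$ form a subspace of $W_{g_0/f_0}$. Its dimension is

$$j+s-d-\dim E\mathcal K_{j+s-d}(\mathbf y).$$

Conversely, write a given $r$ as $g_0/f_0$ in lowest terms, and take $d=\max\{\deg f_0,\deg g_0-(k-j)\}$. If $d<j$, the subspace above is all of $W_r$. If $d\ge j$, then $\dim W_r\le s$. Therefore $h=j-\rho_s$. ∎

The inequality (1.1) corresponds to the choice $d=0$, $f_0=g_0=1$.

**Corollary 3.3.** *Let $A=U-\mathbf z\mathbf w^H$, with $U$ unitary, satisfy (3.1) with $k=j+2$ and $\pi=t$. Then the block $U_s(1:j,\,j+3:n)$ has rank at most one, and it vanishes if $\mathbf w\perp\mathcal K_{j+s}(\mathbf y)$.*

*Suppose instead that $\mathbf w\not\perp\mathcal K_{j+s}(\mathbf y)$, that $\mathbf z\ne0$ and $s\ge1$, and that $\mathcal K_{j+s+2}(\mathbf y)$ has dimension $j+s+2$. Then the rank is exactly one for generic shifts.*

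*Proof.* Take $B=U$. The first two claims follow from $U^HA-I=-U^H\mathbf z\mathbf w^H$.

In the last case $\rho_s'\ge s\ge1$. If $\rho''_s=0$, then $I-g_0(A)$ agrees with $U^H\mathbf z\mathbf w^H$ on $\mathcal K_{j+s}(\mathbf y)$ for some $g_0$ of degree at most two. If $g_0\ne1$, the first operator is injective on this space, which has dimension at least two. This is impossible. So $g_0=1$ and $\mathbf w\perp\mathcal K_{j+s}(\mathbf y)$, a contradiction. ∎

**Remark 3.4.** For the matrix of [6] with $p_0p_{n-1}\ne0$, the vector $\mathbf y$ is cyclic, $\mathbf e_1\in\mathcal K_{j+1}(\mathbf y)$, and $\mathbf w^H\mathbf e_1\neq0$. So one generic step fills every block in (1.1).

For the initial matrix (2.1), the vector $\mathbf w=\mathbf e_n$ corresponds to $t^{n-1}$. If $j\le n-2s$, then $\mathcal K_{j+s}(\mathbf y)$ is spanned by monomials of degree at most $(n+j)/2+s-2\le n-2$. So the block vanishes for all $j\le n-2s$.

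**Remark 3.5.** Let $\mathbf y$ be cyclic, $\rho<\min\{j,n-k\}$ and $s\ge n-j+\rho$. If $\rho_s\le\rho$, then the rank is at most $\rho$ at every step. Indeed, $\rho_s'=n-k>\rho$, so $\rho''_s\le\rho$, and the Krylov space in a minimizing term is $\mathbb C^n$. For $k=j+2$ and a block with $\rho+1$ columns, step $2\rho+3$ thus decides the matter, independently of $n$.

## 4. Fast Algorithm and Rounding Error Analysis

The next procedure maps a state of order $N$ to a state of order $N-1$. It is a pole swapping sweep [11], carried out by turnovers [1]. It is also the analogue on the unit circle of the modification of a measure by a QR step [15]. We write $G[a,b]$ for the core obtained by dividing $(a,b)$ by its norm.

> **Procedure Sweep**
>
> **Input:** $G_1,\dots,G_N$, $\mathbf v$, and a shift $\lambda\in\mathbb C$.
>
> **Output:** $G'_1,\dots,G'_{N-1}$, $\mathbf v'$, and a scalar $r$.
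>
> Set $a_1=a_2=1$. Set $(b_1,b_2)=(\lambda,1)$ if $Y$ owns $G_1$, and $(b_1,b_2)=(1,\lambda)$ otherwise.
>
> For $j=0,\dots,N-1$, with $G_{j+1}=G(\gamma,\sigma)$:
>
> 1. Compute $\mu_1=\bar b_1a_2$, $\mu_2=a_1\bar b_2$ and $\nu=\|(\mu_1-\bar\gamma\mu_2,\ \sigma b_2)\|$.
> 2. Set $H'=G[\mu_1-\bar\gamma\mu_2,\ \sigma b_2]$ and $P'=G[\gamma\mu_1-\mu_2,\ \sigma b_1]$.
> 3. If $j\ge1$, set $G'_j=G[a_1\bar a_2+\gamma\bar b_1b_2,\ \nu]$.
> 4. Multiply $\mathbf v(j+1:j+2)$ by $H'$.
> 5. Let $(a_1,b_1)$ be the first column of $H'$, and $(a_2,b_2)$ that of $P'$.
>
> Return $\mathbf v'=\mathbf v(1:N)$ and $r=v_{N+1}$.

A sweep takes $O(N)$ operations.

**Lemma 4.1.** *Let $\tau=\tau(X,Y)>0$. In exact arithmetic, both pairs in line 2 have norm $\nu$. Moreover $\nu\ge\tau$ for $j\ge1$, and $\nu\ge\tau\sqrt{1+|\lambda|^2}$ for $j=0$. There are unitary matrices $Q,Z$ and a scalar $x$ such that*

$$Q^H(Y-tX)Z=\begin{bmatrix}Y'-tX'&*\\0&x(\lambda-t)\end{bmatrix},\qquad Q^H\mathbf v=\begin{bmatrix}\mathbf v'\\r\end{bmatrix}, \tag{4.1}$$

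*where $X',Y'$ belong to the new state. The matrix $Q^H(Y-\lambda X)$ is upper triangular.*

*Proof.* For $j=0$ we have $\nu=\|(Y-\lambda X)\mathbf e_1\|$, and direct multiplication gives $H'G_1=P'$. Multiply $X$ and $Y$ on the left by $H'$ at position 1. Both matrices now have a core at position 1.

Before step $j\ge1$, each matrix is a product of cores in increasing order of position, times $\left[\begin{smallmatrix}I_N\\0\end{smallmatrix}\right]$. The cores at positions below $j$ are new, and those above $j$ are old. At position $j$, the owner of $G_{j+1}$ has $P=G(a_1,b_1)$, and the other matrix has $H=G(a_2,b_2)$.

Multiply both matrices on the right by $H^H$ at position $j$. This removes $H$ from the second matrix. In the first it creates the $3\times3$ block $\Theta=PG_{j+1}H^H$, whose first and third columns are

$$\big(a_1\bar a_2+\gamma\bar b_1b_2,\ \ \overline{\mu_1-\bar\gamma\mu_2},\ \ -\sigma b_2\big)^T,\qquad \big(\bar b_1\bar\sigma,\ -\bar a_1\bar\sigma,\ \bar\gamma\big)^T.$$

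A core applied on the left at position $j+1$ reduces the first column to $(*,\nu,0)^T$. The two subdiagonal entries in column $j$ are then $\nu$ and $0$. Lemma 2.1 gives $\nu\ge\tau$, and the reducing core is $H'$.

The matrices $H'\Theta$ and $G_j'$ are unitary, have determinant one, and have the same first column. So $H'\Theta=G_j'P''$ for a core $P''$ at position $j+1$. Comparing third columns gives

$$P''=G\big((\gamma\mu_1-\mu_2)/\nu,\ \sigma b_1/\nu\big)=P'.$$

Since owners alternate, the configuration described above now holds for $j+1$.

Each step multiplies both of the carried sines by $\sigma/\nu$. Hence the carried sine of $Y$ is always $\lambda$ times that of $X$. At position $N$ this gives (4.1).

When the carried cores reach position $j$, the first $j$ columns of the transformed $Y-\lambda X$ vanish below row $j$. The right transformations so far involve only those columns, and the later left transformations do not involve the first $j$ rows. This proves the last claim. ∎

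By (4.1), $\tau(X',Y')\ge\tau(X,Y)$. So in exact arithmetic every state reached from the initial one has $\tau\ge1/(\sqrt2\,n)$, whatever the shifts.

The next theorem is the CMV counterpart of the restarting idea of [10].

**Theorem 4.2.** *Consider a state with $N\ge2$, $\tau(X,Y)>0$ and $v_{N+1}\neq0$. Let $\lambda$ be an eigenvalue of its matrix $A$ in (2.1). In exact arithmetic the sweep returns $r=0$ and $v_N'\neq0$.*

*If $A'$ and $M'$ belong to the new state, then $M'A'M'^H$ is the deflated matrix produced by a QR step on $A$ with shift $\lambda$. Thus, after a block diagonal unitary similarity, the deflated matrix is again a five-diagonal unitary matrix modified only in its last column.*

*Proof.* Apply (2.2) to an eigenvector of $A$. Since $Y-\lambda X$ is injective, this shows that $\mathbf v$ lies in its range. By (4.1), $r=0$.

By (2.2), the first $N-1$ columns of $Y-\lambda X$ and of $X(A-\lambda I)$ coincide. Lemma 4.1 therefore gives $Q(:,1:N-1)=XQ_A$, where $Q_A$ consists of the first $N-1$ columns of a unitary QR factor of $A-\lambda I$. Since $\mathbf v\notin\operatorname{range}X$, we have $v'_N\ne0$.

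Put $Z_1=Z(:,1:N-1)$. From (4.1) we obtain $XZ_1=XQ_AM'$, so $Z_1=Q_AM'$. From (4.1) and (2.2) for the new state, the columns of $YZ_1-XZ_1A'$ are multiples of $\mathbf v$. So are those of $YZ_1-XAZ_1$. Hence $AZ_1=Z_1A'$, and $Q_A^HAQ_A=M'A'M'^H$. ∎

We turn to floating point arithmetic. We use the standard model with unit roundoff $\varepsilon$, without overflow or underflow. The coefficients of $p$ and the shifts are floating point numbers, and all constants in $O(\cdot)$ are absolute. A stored pair has norm $1+O(\varepsilon)$ and stands for the core obtained by normalizing it exactly. Thus the stored $X$ and $Y$ have exactly the structure of Section 2.

The next lemma is a form of the known stability of Kronecker blocks [14, 20]. We include a proof.

**Lemma 4.3.** *Let $\delta=\|\delta X\|_F+\|\delta Y\|_F\le1/(2n)$. There is a matrix $\Psi=I+F$ with $\|F\|_F\le2n\delta$ such that*

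$$(1,t,\dots,t^n)\,\Psi\,\big(Y_0+\delta Y-t(X_0+\delta X)\big)=0.$$

*Proof.* Comparing coefficients, the condition reads $\mathcal L(\Psi)+\mathcal E(\Psi)=0$. Here

$$\mathcal L(\Psi)_{i,l}=\Psi_{i,l+1}-\Psi_{i-1,l},\qquad 0\le i\le n+1,\quad 0\le l<n,$$

where rows $-1$ and $n+1$ of $\Psi$ are taken to be zero. The map $\mathcal E$ is linear and satisfies $\|\mathcal E(\Psi)\|_F\le\delta\|\Psi\|_2$.

We have $\mathcal L(I)=0$. A system with matrix $\mathcal L$ splits along the diagonals of $\Psi$ into difference equations, each with at most $n$ equations. Solve them by summation: from the top for the upper diagonals, from the bottom for the lower ones, and with $\Psi_{00}=0$ for the main one. This gives a right inverse $\mathcal R$ of $\mathcal L$ with norm at most $n$.

The map $F\mapsto-\mathcal R\mathcal E(I+F)$ has Lipschitz constant at most $n\delta\le1/2$. Its fixed point has the required properties. ∎

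The chordal distance is $\chi(\lambda,\mu)=|\lambda-\mu|/\sqrt{(1+|\lambda|^2)(1+|\mu|^2)}$, extended to $\infty$ by continuity.

**Theorem 4.4.** *There is an absolute constant $c$ such that the following holds whenever $cn^4\varepsilon\le1$. Let $p\in\mathcal P_{n+1}$ and $0\le s\le n$. Apply Sweep in floating point arithmetic to the initial state of $p$, with arbitrary shifts $\lambda_1,\dots,\lambda_s$. Then no breakdown occurs.*

*Let $\mathbf r=(r_1,\dots,r_s)$ be the returned scalars and $q=\prod_{i=1}^s(t-\lambda_i)$. Let $D(t)=\det[\,Y-tX,\ \mathbf v\,]$ be the polynomial of the stored state, which has order $N=n-s$. Then:*

*(i)* $\ \big|\,\|\mathbf r\|-\operatorname{dist}(p,\ q\mathcal P_{N+1})\,\big|\le cn^4\varepsilon\|p\|.$

*(ii) For some scalar $\kappa$,* $\ \|p-\kappa\,qD\|\le\|\mathbf r\|+cn^4\varepsilon\|p\|.$

*(iii) Let $N\ge1$ and let $\lambda_*$ be a zero of $D$, where $\infty$ counts as a zero if $\deg D<N$. A further sweep with shift $\lambda$ returns*

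$$|r_{s+1}|\le c\,\big(n\,\chi(\lambda,\lambda_*)+n^3\varepsilon\big)\|p\|.$$

*Proof.* **One sweep.** Suppose that the current pair satisfies $\tau\ge1/(2n)$ before each step. Compare a computed step with the exact step on the same cores.

For $j\ge1$, the pairs in line 2 are computed with absolute error $O(\varepsilon)$. By the proof of Lemma 4.1, their exact norm is $\nu\ge1/(2n)$. For $j=0$, both the error and the lower bound carry an extra factor $\sqrt{1+|\lambda|^2}$. Consequently there is no breakdown, the computed norms are $\nu(1+O(n\varepsilon))$, and all computed cores are within $O(n\varepsilon)$ of the exact ones.

It follows that the new pair is an exact unitary transform of the old one, by the computed $H'$ and by $H^H$, up to an error $O(n\varepsilon)$ in the Frobenius norm. The vector is transformed with error $O(\varepsilon)\|\mathbf v\|$.

The carried sines are obtained by multiplications and divisions only. Each is multiplied by $(\sigma/\nu)(1+O(n\varepsilon))$. So the final sines $x$ of $X$ and $y$ of $Y$ satisfy $y=\lambda x(1+\theta)$ with $\theta=O(n^2\varepsilon)$. Since $|y|\le1$, replacing $y$ by $\lambda x$ is a perturbation of size $O(n^2\varepsilon)$, however large $\lambda$ is.

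Therefore (4.1) holds for the computed output after a perturbation of $X,Y$ of size $O(n^2\varepsilon)$ and a perturbation of $\mathbf v$ of size $O(n\varepsilon)\|\mathbf v\|$.

**Accumulation.** Compose these relations, starting with the signed permutations of Section 2. We obtain exactly unitary matrices $Q,Z$ with

$$Q^H\big(Y_0+\delta Y-t(X_0+\delta X)\big)Z=\begin{bmatrix}Y-tX&*\\0&T(t)\end{bmatrix},\qquad Q^H(p+\delta p)=(\mathbf v^T,r_s,\dots,r_1)^T. \tag{4.2}$$

Here $p$ is identified with its coefficient vector. The pencil $T(t)$ is upper triangular, with diagonal entries $x_i(\lambda_i-t)$ for $i=s,\dots,1$. The perturbations satisfy

$$\delta=\|\delta X\|_F+\|\delta Y\|_F=O(n^3\varepsilon),\qquad \|\delta p\|=O(n^2\varepsilon)\|p\|.$$

The same relation holds in the middle of a sweep, with the current pair as the leading block. If $c$ is large enough, then $\delta\le1/(5n)$. Lemma 2.1 then gives

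$$\tau\ge\frac1{\sqrt2\,n}-\delta\ge\frac1{2n}$$

for the perturbed pair, and hence for the current pair. By induction over the steps, this justifies the assumption made above.

**Divisibility.** Take $\Psi=I+F$ from Lemma 4.3. Then $\|F\|=O(n^4\varepsilon)$ and $\|F\|\le2/5$. The entries of the row $\psi(t)=(1,t,\dots,t^n)\Psi Q$ form a basis of $\mathcal P_{n+1}$, and $\psi$ annihilates the pencil in (4.2).

Put $q_i=\prod_{l\le i}(t-\lambda_l)$. We claim that, for $0\le i\le s$, the first $n-i+1$ entries of $\psi$ form a basis of $q_i\mathcal P_{n-i+1}$. This is true for $i=0$.

Assume it for some $i<s$, and write these entries as $q_i\,\omega(t)$. The row $\omega$ annihilates the leading $(n-i+1)\times(n-i)$ block of the pencil, because the entries below that block are zero. At $t=\lambda_{i+1}$, the block has full column rank and a zero last row. Its remaining square part is thus invertible, so the first $n-i$ entries of $\omega$ vanish at $\lambda_{i+1}$. These entries are linearly independent, which proves the claim for $i+1$.

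In particular, if $\mathcal V$ is the span of the first $N+1$ columns of $Q$, then

$$\Psi\mathcal V=q\,\mathcal P_{N+1}. \tag{4.3}$$

**Proof of (i).** By (4.2), $\|\mathbf r\|=\operatorname{dist}(p+\delta p,\mathcal V)$. Apply $\Psi$ or $\Psi^{-1}$ to the orthogonal projections of $p$ on $\mathcal V$ and $\Psi\mathcal V$. Since $\|\Psi^{-1}-I\|\le2\|F\|$, we find

$$|\operatorname{dist}(p,\mathcal V)-\operatorname{dist}(p,\Psi\mathcal V)|\le2\|F\|\,\|p\|.$$

Now (i) follows from (4.3).

**Proof of (ii).** Let $\omega$ be the row obtained above for $i=s$. The polynomial $q\,\omega\mathbf v$ has coefficient vector $\Psi Q\left[\begin{smallmatrix}\mathbf v\\0\end{smallmatrix}\right]$. Hence

$$\|p-q\,\omega\mathbf v\|\le\|\mathbf r\|+\|\delta p\|+\|F\|\,\|\mathbf v\|.$$

The left kernel of $Y-tX$ over $\mathbb C(t)$ has dimension one. It contains $\omega$, and also the nonzero row of signed maximal minors, whose entries have degree at most $N$. The entries of $\omega$ form a basis of $\mathcal P_{N+1}$, so they have no common zero and one of them has degree $N$. The two rows therefore differ by a constant factor, and $\omega\mathbf v=\kappa D$.

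**Proof of (iii).** Write $\lambda=\alpha/\beta$ and $\lambda_*=\alpha_*/\beta_*$ with unit pairs at distance at most $\sqrt2\,\chi(\lambda,\lambda_*)$. Since $\lambda_*$ is a zero of $D$ and $\tau\geq1/(2n)$, we have

$$\mathbf v=(\beta_*Y-\alpha_*X)\boldsymbol\xi,\qquad \|\boldsymbol\xi\|\le2n\|\mathbf v\|.$$

Let $\mathbf h$ be the last column of the left unitary factor of the further sweep. The analysis of one sweep gives

$$\|\mathbf h^H(\beta Y-\alpha X)\|=O(n^2\varepsilon),\qquad r_{s+1}=\mathbf h^H\mathbf v+O(n\varepsilon)\|\mathbf v\|.$$

Hence $|\mathbf h^H\mathbf v|\le\big(2\chi(\lambda,\lambda_*)+O(n^2\varepsilon)\big)\,2n\|\mathbf v\|$. Since $\|\mathbf v\|\le2\|p\|$, this proves (iii). ∎

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, let $p$ have degree $n$ and perform $n$ sweeps.*

*(a) If every sweep returns $|r_i|\le\eta\|p\|$, then for some scalar $\kappa$,*

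$$\Big\|p-\kappa\prod_{i=1}^n(t-\lambda_i)\Big\|\le(\sqrt n\,\eta+cn^4\varepsilon)\|p\|.$$

*(b) At every stage, whatever the earlier shifts were, some floating point shift passes this test with $\eta=2cn^3\varepsilon$.*

*(c) Suppose that the shifts are the zeros of a polynomial within $\eta\|p\|$ of $p$. Then $\|\mathbf r\|\le(\eta+cn^4\varepsilon)\|p\|$ for every ordering of the shifts. This applies with $\eta=O(n^2\varepsilon)$ to the correctly rounded zeros of $p$, including multiple ones.*

*Proof.* Part (a) and the first assertion of (c) follow from (i). For (b), apply (iii) to a floating point number within chordal distance $\varepsilon$ of a zero of $D$.

Finally, Lemma 2.1 gives $|\lambda|\,\|f\|\le\sqrt2\,n\|(t-\lambda)f\|$ for $f\in\mathcal P_n$. So rounding one zero changes a polynomial of degree $n$ by a relative amount at most $\sqrt2\,n\varepsilon$. Rounding all $n$ zeros changes it by a relative amount $O(n^2\varepsilon)$. ∎

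**Remark 4.6.** The $n$ accepted sweeps cost $O(n^2)$ operations and $O(n)$ storage. Candidate shifts may come from any method, for instance Rayleigh quotient iteration on (2.1). A candidate is tested by a sweep on a copy of the state, at cost $O(n)$. Rejected candidates leave the state unchanged and add nothing to the error.

## 5. Conclusion and Future Work

We have determined the rank of the fill-in at every QR step with generic shifts, which sharpens the bound (1.1) of [6] to an equality. We have also shown that the fill-in can be avoided by deflating with accurate shifts. The unitary part then remains five-diagonal, and the representation involves neither $1/p_0$ nor $1/p_n$. The process is stable for every polynomial and every ordering of its zeros, because deflation cannot decrease the quantity $\tau$, which is at least $1/(\sqrt2\,n)$ at the start.

Several questions remain. We have not bounded the number of candidates needed to find an acceptable shift, and we report no numerical experiments. The backward error is normwise, and the factor $n^4$ has not been optim|ized. An extension to matrix polynomials would also be of interest.

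## References

[1] J. L. Aurentz, T. Mach, R. Vandebril, D. S. Watkins, *Fast and backward stable computation of roots of polynomials*, SIAM J. Matrix Anal. Appl. 36 (2015).

[2] J. L. Aurentz, T. Mach, L. Robol, R. Vandebril, D. S. Watkins, *Fast and backward stable computation of roots of polynomials, Part II*, SIAM J. Matrix Anal. Appl. 39 (2018); arXiv:1611.02435.

[3] J. L. Aurentz, T. Mach, L. Robol, R. Vandebril, D. S. Watkins, *Fast and backward stable computation of eigenvalues and eigenvectors of matrix polynomials*, Math. Comp. 88 (2019).

[4] T. Barth, T. Manteuffel, *Multiple recursion conjugate gradient algorithms, Part I: Sufficient conditions*, SIAM J. Matrix Anal. Appl. 21 (2000).

[5] B. Beckermann, C. Mertens, R. Vandebril, *On a fast Arnoldi method for BML matrices*, arXiv:1702.00671.

[6] R. Bevilacqua, G. M. Del Corso, L. Gemignani, *A CMV-based eigensolver for companion matrices*, arXiv:1406.2820.

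[7] R. Bevilacqua, G. M. Del Corso, L. Gemignani, *Fast QR iterations for unitary plus low rank matrices*, Numer. Math. 144 (2020); arXiv:1810.02708.

[8] D. A. Bini, F. Daddi, L. Gemignani, *On the shifted QR iteration applied to companion matrices*, Electron. Trans. Numer. Anal. 18 (2004).

[9] A. Bunse-Gerstner, L. Elsner, *Schur parameter pencils for the solution of the unitary eigenproblem*, Linear Algebra Appl. 154–156 (1991).

[10] D. Calvetti, S.-M. Kim, L. Reichel, *The restarted QR-algorithm for eigenvalue computation of structured matrices*, J. Comput. Appl. Math. 149 (2002).

[11] D. Camps, K. Meerbergen, R. Vandebril, *A rational QZ method*, SIAM J. Matrix Anal. Appl. 40 (2019).

[12] M. J. Cantero, L. Moral, L. Velázquez, *Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle*, Linear Algebra Appl. 362 (2003).

[13] S. Delvaux, M. Van Barel, *Structures preserved by the QR-algorithm*, J. Comput. Appl. Math. 187 (2006).

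[14] F. M. Dopico, P. W. Lawrence, J. Pérez, P. Van Dooren, *Block Kronecker linearizations of matrix polynomials and their backward errors*, Numer. Math. 140 (2018).

[15] J. Kautsky, G. H. Golub, *On the calculation of Jacobi matrices*, Linear Algebra Appl. 52–53 (1983).

[16] N. Mastronardi, P. Van Dooren, *The QR steps with perfect shifts*, SIAM J. Matrix Anal. Appl. 39 (2018).

[17] B. N. Parlett, J. Le, *Forward instability of tridiagonal QR*, SIAM J. Matrix Anal. Appl. 14 (1993).

[18] G. Peters, J. H. Wilkinson, *Practical problems arising in the solution of polynomial equations*, J. Inst. Math. Appl. 8 (1971).

[19] M. Raynaud, *Sections des fibrés vectoriels sur une courbe*, Bull. Soc. Math. France 110 (1982).

[20] P. Van Dooren, P. Dewilde, *The eigenstructure of an arbitrary polynomial matrix: computational aspects*, Linear Algebra Appl. 50 (1983).
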